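# Sharp Point-wise Estimations for Densities in GARCH-type Model, Uniformly in the Order of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ on $[0,1]$, Hölder continuous of order $s$ near a point $x_0\in(0,1)$, is estimated at $x_0$ from $n$ independent copies of $Y=XU_1\cdots U_v$. Here $X$ has density $f$, the $U_i$ are independent uniform variables, and $v$ is known. For all large $n$ and all $v\ge1$, we find the minimax risk up to constants that depend on neither $n$ nor $v$. It has order $v^{-s/2}n^{-s/(2s+2v+1)}$ when $v\le\ln n$. It tends to zero if and only if $\ln v=o(\ln n)$ when $f$ is also uniformly bounded, and if and only if $v=o(\ln^3n)$ without such a bound. Adaptation to $s$ costs a factor of order $(\ln n)^{s/(2s+2v+1)}$, which is attained and cannot be avoided. When $v\to\infty$ and $v=o(\ln n)$, we also obtain the exact asymptotic minimax constant.

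*Mathematics subject classification:* 62G07, 62G20, 62C20.

*Key words:* Point-wise risk, Hankel transform, Data-driven, Exact constant, GARCH-type model.

## 1. Introduction

In the GARCH-type model one observes i.i.d. copies $Y_1,\dots,Y_n$ of

$$Y=XZ,\qquad Z=\prod_{i=1}^vU_i. \tag{1.1}$$

The variables $X,U_1,\dots,U_v$ are independent, each $U_i$ is uniform on $(0,1)$, and the integer $v\ge1$ is known. The density $f$ of $X$ is unknown and supported in $[0,1]$. The case $v=1$ is the multiplicative censoring model [1, 20].

Wavelet estimators for (1.1) were studied under global risks in [7, 8, 16]. Wu, Wang & Zeng [22] treated the point-wise risk under a local Hölder condition, assuming that $f$ and the density $f_Y$ of $Y$ are bounded. They obtained the optimal rate $n^{-s/(2s+2v+1)}$ and a data-driven estimator with rate $(\ln n/n)^{s/(2s+2v+1)}$. For general multiplicative errors, Belomestny & Goldenshluger [2] found point-wise minimax rates by the Mellin transform, and Brenner Miguel, Comte & Johannes [3] gave a data-driven spectral cut-off estimator. An unknown error law is considered in [14].

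In these works the error law is fixed, and the constants depend on it in an unspecified way. This matters in (1.1), because $n^{-s/(2s+2v+1)}$ is of order one once $v$ is comparable to $\ln n$. Errors that change with $n$ have been studied in other settings, such as vanishing additive noise [10], but we know of no optimal result for (1.1) that is uniform in $v$. This paper provides one.

Fix $x_0\in(0,1)$ and an open interval $\Omega_{x_0}\ni x_0$ whose closure lies in $(0,1)$. Write $s=N+\delta$ with an integer $N\ge0$ and $\delta\in(0,1]$, and put

$$[h]_{s,\Omega}:=\sup_{x\ne y\in\Omega}\frac{|h^{(N)}(x)-h^{(N)}(y)|}{|x-y|^\delta},\qquad [h]_s:=[h]_{s,\mathbb R}.$$

For fixed $L>0$ and $1<M\le\infty$, let $H^s(\Omega_{x_0},M)$ be the set of densities on $[0,1]$ with $[f]_{s,\Omega_{x_0}}\le L$ and $\|f\|_\infty\le M$. The value $M=\infty$ means that nothing is assumed outside $\Omega_{x_0}$. For $1\le p<\infty$, define

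$$R_{p,n}(\widehat f,s):=\sup_{f\in H^s(\Omega_{x_0},M)}\big[E|\widehat f-f(x_0)|^p\big]^{1/p},\qquad R^*_{p,n}(s):=\inf_{\widehat f}R_{p,n}(\widehat f,s).$$

The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $s,p,L,M,x_0,\Omega_{x_0}$ and on fixed auxiliary functions, but **never on $n$, $v$ or $f$**. Likewise, "large $n$" means $n\ge n_0$ with $n_0$ independent of $v$. With $\ell:=\ln n$ and $\Lambda:=\ln(ev/\ell)$, set

$$\rho_s:=\begin{cases}v^{-\frac s2}\,n^{-\frac{s}{2s+2v+1}},& v\le\ell,\\[2pt] \min\{1,(\Lambda/\ell)^{s/2}\},& v>\ell,\ M<\infty,\\[2pt] \min\{1,(v/\ell^3)^{s/4}\},& v>\ell,\ M=\infty,\end{cases}\qquad\quad \rho_s^*:=\ell^{\frac{s}{2s+2v+1}}\rho_s .$$

Sections 2 and 3 prove that, for large $n$ and every $v\ge1$,

$$R^*_{p,n}(s)\sim\rho_s. \tag{1.2}$$

Hence the minimax risk tends to zero exactly when $\ln v=o(\ln n)$ if $M<\infty$, and exactly when $v=o(\ln^3n)$ if $M=\infty$. Section 4 constructs an estimator that attains $\rho_s^*$ without knowing $s$, and Theorem 2.2 shows that this loss is necessary. For fixed $v$ we recover the rates of [22], with no bound on $f$ or $f_Y$. Finally, Section 5 shows that if $v\to\infty$ and $v=o(\ln n)$, then

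$$R^*_{p,n}(s)=(1+o(1))\,\mathcal K_sL\Big(\frac{e\,x_0^2\ln(1/x_0)}{v}\Big)^{\frac s2}n^{-\frac{s}{2s+2v+1}}, \tag{1.3}$$

where $\mathcal K_s$ is Favard's constant when $s$ is an integer.

The main tools are a cut-off in the Hankel transform of $-\ln X$ and an exact second moment identity (Lemma 3.1). Several other ideas are borrowed. The inversion operator is that of [8], the truncated mean is used as in [5], and the selection rule is of Goldenshluger–Lepski type [12]. The lower bound for adaptation follows Lepski [15] and Brown & Low [4]. Moment matching is a known method in deconvolution, see [17]. The duality argument of Section 5 is in the spirit of Donoho & Liu [9], and exact constants under dominating bias appear for supersmooth errors in [6].

## 2. Lower Bounds

Put $T:=-\ln X$ and $W:=-\ln Y$. Then $W=T+\Gamma_v$, where $\Gamma_v$ is independent of $T$ and has density $\gamma_v(w)=w^{v-1}e^{-w}/(v-1)!$ on $(0,\infty)$. We set $\Gamma_0:=0$. The density of $T$ is $g(t)=e^{-t}f(e^{-t})$. Write

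$$t_0:=-\ln x_0,\qquad r_0:=\sqrt{t_0},\qquad \nu=\nu(\omega):=\frac{\sqrt\omega}{x_0r_0},\qquad \omega_m:=\frac ve\,m^{\frac1{v+s+1/2}},$$

where $m\in\{n,n/\ell\}$. Since $e^y\ge y$, we have $\omega_m\gtrsim\ell$. For $v\le\ell$,

$$\omega_n^{-s/2}\sim\rho_s,\qquad \omega_{n/\ell}^{-s/2}\sim\rho_s^*.$$

We use the Bessel functions in the form

$$\mathcal J_\mu(y):=\sum_{l\ge0}\frac{(-y)^l}{l!\,\Gamma(l+\mu+1)}=y^{-\mu/2}J_\mu(2\sqrt y),\qquad \mu\ge0.$$

For $y>0$ they satisfy (see [21])

$$\mathcal J_\mu'=-\mathcal J_{\mu+1},\qquad (y^{\mu+1}\mathcal J_{\mu+1})'=y^\mu\mathcal J_\mu,\qquad |\mathcal J_\mu|\le\frac1{\Gamma(\mu+1)}. \tag{2.1}$$

Also $|\mathcal J_0(y)|\lesssim y^{-1/4}$, $|\mathcal J_1(y)|\lesssim y^{-3/4}$ and $\mathcal J_{1/2}(y)=\sin(2\sqrt y)/\sqrt{\pi y}$. The Plancherel theorem for the Hankel transform [18] states that, for integrable $\alpha$ with finite right-hand side,

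$$\int_0^\infty\Big(\int_0^\infty\alpha(u)\mathcal J_\mu(uw)\,du\Big)^2w^\mu\,dw=\int_0^\infty\alpha^2(u)u^{-\mu}\,du. \tag{2.2}$$

We also need Le Cam's two-point bound [19, Chapter 2].

**Proposition 2.1.** *Let $f_0,f_1\in H^s(\Omega_{x_0},M)$, and let $P_0,P_1$ be the corresponding laws of $W$. Then*

$$R^*_{p,n}(s)\ge\tfrac12|f_1(x_0)-f_0(x_0)|\big(1-\tfrac12\|P_1^n-P_0^n\|_1\big),$$

*and* $\|P_1^n-P_0^n\|_1\le\min\{n\|P_1-P_0\|_1,\ (e^{n\chi^2(P_1,P_0)}-1)^{1/2}\}$.

Two families of perturbations will be used. The first has no low Hankel frequencies.

**Lemma 2.1.** *Let $Q$ be a real even Schwartz function with $[Q]_s<1$ whose Fourier transform vanishes on $(-1,1)$. There is $\omega_0$, independent of $v$, such that for $\omega\ge\omega_0$ and $|\epsilon|\le1$ one can find $f_\epsilon\in H^s(\Omega_{x_0},M)$ with $f_0\equiv1$ and*

$$f_\epsilon(x_0)=1+\epsilon L\nu^{-s}\big(Q(0)+o(1)\big)\qquad(\omega\to\infty).$$

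*If $\omega=\theta\omega_m$ with $\theta\ge1$, the corresponding laws of $W$ satisfy $\chi^2(P_\epsilon,P_0)\lesssim\epsilon^2\theta^{-v}/m$.*

*Proof.* Define

$$\Psi(t):=Q\big(2\sqrt\omega(\sqrt t-r_0)\big)-Q\big(2\sqrt\omega(\sqrt t+r_0)\big),\qquad \bar\Psi:=\int_0^\infty\Psi(t)e^{-t}dt=O(\omega^{-1/2}),$$

and $f_\epsilon(x):=1+\epsilon L\nu^{-s}(\Psi(-\ln x)-\bar\Psi)$. For large $\omega$ this is a density bounded by $M$, with the stated value at $x_0$.

We check the Hölder condition. On $\Omega_{x_0}$, the second term of $\Psi(-\ln x)$ and its derivatives decay faster than any power of $\omega$. The first term is $Q(\nu\vartheta(x))$ with $\vartheta(x):=2x_0r_0(r_0-\sqrt{-\ln x})$. The function $\vartheta$ is smooth on the closure of $\Omega_{x_0}$, with $\vartheta(x_0)=0$, $\vartheta'(x_0)=1$ and $\vartheta'\gtrsim1$. Hence each derivative of

$$y\mapsto Q(\nu\vartheta(x_0+y/\nu))-Q(y)$$

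tends to zero uniformly on $\nu(\Omega_{x_0}-x_0)$: the convergence is locally uniform, and both terms decay uniformly in $y$. It follows that $[f_\epsilon]_{s,\Omega_{x_0}}\le L([Q]_s+o(1))\le L$ for large $\omega$.

As a function of $r=\sqrt t$, $\Psi$ is the restriction of an odd Schwartz function with spectrum in $|\xi|\ge2\sqrt\omega$. Its sine transform, with $\xi=2\sqrt u$, gives

$$\Psi(t)=\int_\omega^\infty\alpha(u)\,t^{1/2}\mathcal J_{1/2}(ut)\,du$$

for a rapidly decreasing $\alpha$. By (2.1), the $v$-fold integral of $\Psi$ from $0$ is

$$I^v\Psi(w)=w^\mu\int_\omega^\infty\alpha(u)\mathcal J_\mu(uw)\,du,\qquad \mu:=v+\tfrac12.$$

Applying (2.2) with orders $\mu$ and $1/2$, we get

$$\int_0^\infty(I^v\Psi)^2w^{-\mu}dw=\int_\omega^\infty\alpha^2u^{-\mu}du\le\omega^{-v}\int_0^\infty\Psi^2t^{-1/2}dt\lesssim\omega^{-v-1/2}.$$

The law $P_0$ has density $\gamma_{v+1}$, and $(\Psi e^{-\cdot})*\gamma_v=e^{-w}I^v\Psi$. Thus

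$$\frac{dP_\epsilon}{dP_0}-1=\epsilon L\nu^{-s}\big(v!\,w^{-v}I^v\Psi-\bar\Psi\big).$$

We bound the variance by the second moment and use $e^{-w}\le w^{-1/2}$:

$$\chi^2(P_\epsilon,P_0)\le\epsilon^2L^2\nu^{-2s}\,v!\int_0^\infty(I^v\Psi)^2w^{-v}e^{-w}dw\lesssim\epsilon^2\,v!\,\omega^{-v-s-1/2}.$$

Since $v!\le e\,v^{v+1/2}e^{-v}$, the last assertion follows. □

The second family has many vanishing moments.

**Lemma 2.2.** *Let $k\ge1$ be an integer, $1\le\omega\le64k$ and $v\ge4k$. There is a function $\psi$ on $[0,\infty)$ with $\int\psi=0$ such that, with constants independent of $k$ and $\omega$,*

(i) $\psi(t_0)\gtrsim1$ *and* $|\psi(t)|\lesssim(1+t)^{-2}e^{-\omega t/(32k)}$;

(ii) $[x^{-1}\psi(-\ln x)]_{s,\Omega_{x_0}}\lesssim\omega^{s/2}$;

(iii) $\displaystyle\|\psi*\gamma_v\|_1\lesssim k\Big(\frac{32k}{\omega}\sqrt{\frac{2k}v}\Big)^k$.

*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[2,10]$ and vanishes outside $(1,11)$. Put

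$$\pi_k(\zeta):=e^{-k\zeta}\sum_{j\ge0}\phi(j/k)\frac{(k\zeta)^j}{j!},\qquad Q_k(y):=\int_{\mathbb R}\pi_k(\xi^2)e^{\mathrm i\xi y}d\xi .$$

The function $Q_k$ is real and even. Its moments of orders $0,\dots,2k+1$ vanish, because $\pi_k(\xi^2)=O(\xi^{2k+2})$.

For $\zeta\ge0$ we have $\pi_k(\zeta)=E\phi(\Pi/k)$, where $\Pi$ is Poisson with mean $k\zeta$. Differentiating in $\zeta$ replaces $j\mapsto\phi(j/k)$ by $k$ times its forward difference. Moreover,

$$P\{\Pi\le11k\}\le\min\{1,2^{11k}e^{-k\zeta/2}\}\le2^{11}e^{-\zeta/2}.$$

Therefore $|\pi_k^{(i)}(\zeta)|\le2^{11}\|\phi^{(i)}\|_\infty e^{-\zeta/2}$, and the family $\{Q_k\}$ is bounded in the Schwartz space.

Next, $|\pi_k((\xi+\mathrm i\eta)^2)|\le e^{2k\eta^2}\pi_k(\xi^2+\eta^2)$. Moving the contour to height $\eta=y/(4k)$ gives $|Q_k(y)|\lesssim e^{-y^2/(8k)}$. The geometric mean of this bound and a Schwartz bound is

$$|Q_k(y)|\lesssim(1+|y|)^{-5}e^{-y^2/(16k)}. \tag{2.3}$$

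By Chebyshev's inequality, $\pi_k\ge2/9$ on $[5,7]$. Hence, uniformly in $y$,

$$Q_k(0)+Q_k(y)\ge\frac29\int_{\sqrt5}^{\sqrt7}(1+\cos\xi y)\,d\xi\gtrsim1. \tag{2.4}$$

Now define

$$\psi(t):=\sqrt t\,\big[Q_k(\sqrt\omega(\sqrt t-r_0))+Q_k(\sqrt\omega(\sqrt t+r_0))\big].$$

Assertion (i) follows from (2.3), (2.4), $(\sqrt t\pm r_0)^2\ge t/2-t_0$ and $\omega\le64k$. The $i$-th derivative of $x^{-1}\psi(-\ln x)$ is $O(\omega^{i/2})$ on $\Omega_{x_0}$. Interpolating between $i=N$ and $i=N+1$ gives (ii).

For $0\le i<k$,

$$\int_0^\infty\psi(t)t^i\,dt=2\int_{\mathbb R}r^{2i+2}Q_k(\sqrt\omega(r-r_0))\,dr=0.$$

So the $k$-fold integral $\Phi:=I^k\psi$ equals $-\int_t^\infty\frac{(t-y)^{k-1}}{(k-1)!}\psi(y)dy$. By (i),

$$\|\Phi\|_1\le\int_0^\infty|\psi(y)|\frac{y^k}{k!}dy\lesssim\Big(\frac{32k}\omega\Big)^{k+1}\lesssim k\Big(\frac{32k}\omega\Big)^k.$$

Extend $\psi$ and $\Phi$ by zero to $\mathbb R$, and let $d:=\lfloor v/k\rfloor\ge4$. Then

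$$\psi*\gamma_v=\Phi*(\gamma_d')^{*k}*\gamma_{v-kd},$$

where $\gamma_0$ is the unit mass at $0$. Stirling's formula gives $\|\gamma_d'\|_1=2\max\gamma_d\le(d-1)^{-1/2}\le\sqrt{2k/v}$, which proves (iii). □

**Theorem 2.1.** *Let $s>0$, $1\le p<\infty$ and $1<M\le\infty$. For large $n$ and all $v\ge1$,*

$$R^*_{p,n}(s)\gtrsim\rho_s .$$

*Proof.* Suppose first that $v\le60\ell$. Apply Lemma 2.1 with any admissible $Q$ such that $Q(0)>0$, with $\omega=\omega_n$ and a small fixed $\epsilon$. Proposition 2.1 gives $R^*_{p,n}(s)\gtrsim\omega_n^{-s/2}$. This is of order $\rho_s$, since for $\ell<v\le60\ell$ both quantities are of order $\ell^{-s/2}$.

Now let $v>60\ell$, so that $\Lambda>5$. We compare a density $g_0$ of $T$ with $g_1:=g_0+\epsilon\omega^{-s/2}\psi$, where $\psi$ comes from Lemma 2.2.

*Case $M<\infty$.* Take $g_0(t):=e^{-t}$, $k:=\lceil4\ell/\Lambda\rceil\le\ell$ and $\omega:=64k$. Then $|\psi|\lesssim g_0$. Since $2k/v\le2e^{1-\Lambda}\le e^{-\Lambda/2}$,

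$$\|\psi*\gamma_v\|_1\lesssim k2^{-k}e^{-\Lambda k/4}\le n^{-1}.$$

*Case $M=\infty$.* With $t_1:=-\ln\inf\Omega_{x_0}$, take

$$g_0(t):=\tfrac12e^{-t}+\tfrac12t_1t^{-2}\mathbf 1_{\{t\ge t_1\}},\qquad k:=\lceil\ell\rceil,\qquad \omega:=\max\{1,32e^2k\sqrt{2k/v}\}.$$

Here $v\ge30k$, so $\omega\le64k$. Again $|\psi|\lesssim g_0$, and $\|\psi*\gamma_v\|_1\lesssim ke^{-2k}\le n^{-1}$.

In both cases the density of $X$ associated with $g_0$ is constant on $\Omega_{x_0}$. For a small fixed $\epsilon$, the densities associated with $g_0$ and $g_1$ therefore belong to $H^s(\Omega_{x_0},M)$, and $n\|P_1-P_0\|_1\le1$. Their values at $x_0$ differ by $\gtrsim\omega^{-s/2}\gtrsim\rho_s$. Proposition 2.1 completes the proof. □

The next theorem concerns estimators that must work for two values of the smoothness index.

**Theorem 2.2.** *Let $0<s<s'$, $A>0$, $1\le p<\infty$ and $1<M\le\infty$. For large $n$ and all $v\ge1$, every estimator with $R_{p,n}(\widehat f,s')\le A\rho^*_{s'}$ satisfies*

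$$R_{p,n}(\widehat f,s)\gtrsim\rho_s^*.$$

*The constant and $n_0$ may also depend on $s'$ and $A$.*

*Proof.* If $v\ge\ln\ell$, then $\rho_s^*\le e^{s/2}\rho_s$ and Theorem 2.1 applies. Let $v<\ln\ell$. We have

$$\frac{s'}{2s'+2v+1}-\frac{s}{2s+2v+1}=\frac{(s'-s)(2v+1)}{(2s+2v+1)(2s'+2v+1)}\gtrsim\frac1v.$$

Hence $\rho^*_{s'}\le e^{-\kappa\ell/v}\rho_s^*$ for some $\kappa=\kappa(s,s')>0$.

Use Lemma 2.1 with $Q(0)>0$ and $\omega=2\omega_{n/\ell}$. Since $2^{-v}\le1/v$, a small fixed $\epsilon>0$ gives

$$n\chi^2(P_\epsilon,P_0)\le\frac{\kappa\ell}{2v},\qquad \Delta:=f_\epsilon(x_0)-1\sim\rho_s^*.$$

Let $D:=\{|\widehat f-1|\ge\Delta/2\}$. As $f_0\equiv1$ belongs to $H^{s'}(\Omega_{x_0},M)$, Markov's inequality yields $P_0^n(D)\lesssim e^{-\kappa\ell/v}$. By the Cauchy–Schwarz inequality,

$$P_\epsilon^n(D)^2\le e^{n\chi^2(P_\epsilon,P_0)}P_0^n(D)\lesssim e^{-\kappa\ell/(2\ln\ell)}\to0 .$$

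Outside $D$ we have $|\widehat f-f_\epsilon(x_0)|\ge\Delta/2$. So the risk at $f_\epsilon$ is at least $\Delta/4$ for large $n$. □

## 3. Hankel Estimations

Let $D_v:=(1-d/dt)^v$. The first identity below is the inversion formula of [8] on the logarithmic scale. The second one lets us follow the dependence on $v$.

**Lemma 3.1.** *Let $\varphi$ be smooth on $[0,\infty)$, with each derivative of at most polynomial growth. For $t\ge0$,*

$$E\,D_v\varphi(t+\Gamma_v)=\varphi(t),\qquad E\big[D_v\varphi(t+\Gamma_v)\big]^2=\sum_{i=0}^v\binom viE\big[\varphi^{(i)}(t+\Gamma_i)\big]^2 .$$

*Proof.* Integration by parts gives $E(h-h')(t+\Gamma_1)=h(t)$. Since $(h-h')^2=h^2-(h^2)'+(h')^2$, it also gives

$$E[D_1h(t+\Gamma_1)]^2=h^2(t)+E[h'(t+\Gamma_1)]^2.$$

This is the case $v=1$. To pass from $v$ to $v+1$, condition on $\Gamma_v$ and apply these formulas to $h=D_v\varphi$. The first identity follows at once. For the second, we obtain

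$$E[D_{v+1}\varphi(t+\Gamma_{v+1})]^2=E[D_v\varphi(t+\Gamma_v)]^2+E[D_v\varphi'(t+\Gamma_1'+\Gamma_v)]^2,$$

where $\Gamma_1'$ is an independent copy of $\Gamma_1$. The induction hypothesis for $\varphi$ and $\varphi'$, together with Pascal's rule, finishes the proof. □

Given $\varphi$, $\sigma>0$ and $\lambda\ge1$, put $V_l:=D_v\varphi(-\ln Y_l)$ and define

$$\widehat f[\varphi,\sigma,\lambda]:=\frac1{nx_0}\sum_{l=1}^nV_l\,\mathbf 1_{\{|V_l|\le\sigma\sqrt{n/\lambda}\}} .$$

**Lemma 3.2.** *If $EV_1^2\le\sigma^2$, then for $z\ge1$,*

$$P\Big\{\big|x_0\widehat f[\varphi,\sigma,\lambda]-E\varphi(T)\big|>4z\sigma\sqrt{\lambda/n}\Big\}\le2e^{-\lambda z}.$$

*In particular, $\big[E|x_0\widehat f[\varphi,\sigma,1]-E\varphi(T)|^p\big]^{1/p}\lesssim\sigma/\sqrt n$.*

*Proof.* Lemma 3.1 gives $EV_1=E\varphi(T)$, and truncation changes this mean by at most $\sigma\sqrt{\lambda/n}$. The centred truncated variables are bounded by $2\sigma\sqrt{n/\lambda}$ and have variance at most $\sigma^2$. By Bernstein's inequality, their average exceeds $3z\sigma\sqrt{\lambda/n}$ in absolute value with probability at most

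$$2\exp\Big(-\frac{9z^2\lambda}{2+4z}\Big)\le2e^{-\lambda z}.$$

Integrating in $z$ gives the moment bound. □

We now choose $\varphi$. Let $\mathcal A$ be the set of real $a\in C^\infty[0,\infty)$ with compact support in $[0,1)$ and $a(\xi^2)=1+O(|\xi|^{N+1})$ as $\xi\to0$. Fix once and for all a function $a_0$ of this kind with $0\le a_0\le1$ and $a_0=1$ on $[0,1/2]$. It belongs to $\mathcal A$ for every $N$. For $a\in\mathcal A$ and $\omega\ge1$, define

$$\varphi_\omega(t):=\int_0^\omega A(u)\mathcal J_0(ut)\,du,\qquad A(u):=a(u/\omega)\mathcal J_0(ut_0).$$

By (2.1), all derivatives of $\varphi_\omega$ are bounded on $[0,\infty)$. Let $K_a$ be the function on $\mathbb R$ with Fourier transform $a(\xi^2)$, and set

$$\mathcal B:=\{h:[h]_s\le1,\ h(0)=\dots=h^{(N)}(0)=0\},\qquad b(a):=\sup_{h\in\mathcal B}\Big|\int K_ah\Big|.$$

Functions in $\mathcal B$ satisfy $|h(y)|\le|y|^s$, so $b(a)<\infty$.

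Note that $|f^{(i)}(x_0)|\lesssim1$ for $i\le N$, even when $M=\infty$. Indeed, on $\Omega_{x_0}$ the Taylor polynomial of $f$ is within $L$ of a density, so its $L^1(\Omega_{x_0})$-norm, and hence its coefficients, are bounded.

**Lemma 3.3.** *Let $a\in\mathcal A$. There are known numbers $c_i(\omega)=O(\omega^{-(N+1)/2})$ such that, as $\omega\to\infty$ and uniformly over $H^s(\Omega_{x_0},\infty)$,*

$$\Big|x_0^{-1}E\varphi_\omega(T)-f(x_0)-\sum_{i=0}^Nc_i(\omega)f^{(i)}(x_0)\Big|\le(b(a)+o(1))L\nu^{-s}.$$

*Moreover, $|x_0^{-1}E\varphi_\omega(T)-f(x_0)|\lesssim\omega^{-s/2}$ for all $\omega\ge1$.*

*Proof.* For $z\in\mathbb R^2$, let $x(z):=e^{-|z|^2}$ and $G(z):=g(|z|^2)=x(z)f(x(z))$. Then $\|G\|_1=\pi$, and the Fourier transform of $G$ is $\pi E\mathcal J_0(|\xi|^2T/4)$.

Let $\mathbf K$ be the Schwartz function on $\mathbb R^2$ with Fourier transform $a(|\xi|^2)$. It has integral one, its moments of orders $1,\dots,N$ vanish, and $\int\mathbf K(y)\,dy_2=K_a(y_1)$. With $z_0:=(r_0,0)$, Fourier inversion in polar coordinates gives

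$$E\varphi_\omega(T)=\int_{\mathbb R^2}\mathbf K(y)\,G\Big(z_0+\frac y{2\sqrt\omega}\Big)dy. \tag{3.1}$$

Extend $f|_{\Omega_{x_0}}$ to a function $\widetilde f$ on $\mathbb R$ by continuing $f^{(N)}$ as a constant on each side. Then

$$\widetilde f(x)=\sum_{i=0}^N\frac{f^{(i)}(x_0)}{i!}(x-x_0)^i+L\nu^{-s}h(\nu(x_0-x))\qquad\text{for some }h\in\mathcal B.$$

Replacing $f$ by $\widetilde f$ changes $G$ by a function that vanishes near $z_0$ and has bounded $L^1$-norm. As $\mathbf K$ decays rapidly, (3.1) changes by $O(\omega^{-N-1})$.

Apply (3.1) to the Schwartz functions $x(z)(x(z)-x_0)^i/i!$. By the moment conditions on $\mathbf K$, the result is $x_0(\mathbf 1_{\{i=0\}}+c_i(\omega))$ with $c_i(\omega)=O(\omega^{-(N+1)/2})$. This defines the $c_i$.

It remains to treat the term containing $h$. At $x=x(z_0+y/(2\sqrt\omega))$, Taylor's formula gives

$$\nu(x_0-x)=y_1+O(|y|^2/\sqrt\omega),\qquad x/x_0=1+O(|y|/\sqrt\omega).$$

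The set $\mathcal B$ is equicontinuous on bounded sets and dominated by $|y|^s$. By dominated convergence, this term contributes $x_0L\nu^{-s}(\int K_ah+o(1))$, uniformly in $h$. The same domination shows that the $o(1)$ is bounded for $\omega\ge1$. Since $N+1\ge s$, both claims follow. □

**Lemma 3.4.** *Let $\omega\ge1$.*

(i) *For $a\in\mathcal A$ there is $C_0=C_0(a,x_0)$ such that, for every density $f$ and every $\beta>0$,*

$$E[D_v\varphi_\omega(W)]^2\le C_0\sqrt\omega\,e^\beta(1+\omega/\beta)^v.$$

(ii) *For $a=a_0$ and every density $f$,*

$$E[D_v\varphi_\omega(W)]^2\le\omega^2\exp\{3(v\omega^2)^{1/3}\}.$$

(iii) *Let $a=a_0$, $\|f\|_\infty\le M<\infty$, $8\le k\le v$ and $\omega=k/8$. The Taylor polynomial $\varphi_{\omega,k}$ of $\varphi_\omega$ of degree $k$ at $0$ satisfies*

$$E|\varphi_\omega(T)-\varphi_{\omega,k}(T)|\le M\omega2^{-k},\qquad E[D_v\varphi_{\omega,k}(W)]^2\le2M\omega^2(2e^2v/k)^k.$$

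*Proof.* (i) Put $B(u):=\int_u^\omega A$. A primitive of $\mathcal J_0(ut_0)$ is $u\mathcal J_1(ut_0)=O(u^{1/4})$, so integration by parts gives $|B|\lesssim\omega^{1/4}$ on $[0,\omega]$. Another integration by parts gives

$$\varphi_\omega'(w)=-\int_0^\omega A(u)u\mathcal J_1(uw)\,du=-\int_0^\omega B(u)\mathcal J_0(uw)\,du.$$

Hence $\varphi_\omega^{(i)}(w)=(-1)^i\int_0^\omega B(u)u^{i-1}\mathcal J_{i-1}(uw)du$ for $i\ge1$. For $w\ge t\ge0$ we have $\gamma_i(w-t)\le w^{i-1}/(i-1)!$. So (2.2) yields, with a constant independent of $i$ and $t$,

$$E[\varphi_\omega^{(i)}(t+\Gamma_i)]^2\le\frac1{(i-1)!}\int_0^\omega B^2u^{i-1}du\lesssim\sqrt\omega\,\frac{\omega^i}{i!}.$$

For $i=0$ we have $\varphi_\omega^2\le\|A\|_1^2\lesssim\omega^{3/2}$, which is absorbed by the bound for $i=1$. Now use Lemma 3.1, the inequality $\omega^i/i!\le e^\beta(\omega/\beta)^i$ and the binomial formula.

(ii) Since $|A|\le1$, (2.1) gives $|\varphi_\omega^{(i)}|\le\omega^{i+1}/i!$. By Lemma 3.1, the second moment is at most

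$$\omega^2\sum_i\frac{(v\omega^2)^i}{(i!)^3}\le\omega^2e^{3(v\omega^2)^{1/3}}.$$

(iii) We have $\varphi_\omega(t)=\sum_lA_l(-t)^l/(l!)^2$, where $A_l:=\int_0^\omega A(u)u^ldu$ and $|A_l|\le\omega^{l+1}$. Since $g(t)\le Me^{-t}$, we have $ET^l\le M\,l!$. Thus

$$E|\varphi_\omega(T)-\varphi_{\omega,k}(T)|\le M\omega\sum_{l>k}(e\omega/l)^l\le M\omega2^{-k}.$$

For $i\le k$, the inequality $w^{l-i}/(l-i)!\le4^le^{w/4}$ gives $|\varphi_{\omega,k}^{(i)}(w)|\le\omega e^{4\omega}e^{w/4}$. Derivatives of order $i>k$ vanish. Finally,

$$Ee^{(T+\Gamma_i)/2}\le2M\cdot2^k\quad(i\le k),\qquad \sum_{i\le k}\binom vi\le\Big(\frac{ev}k\Big)^k.$$

Lemma 3.1 now gives the claim. □

Take $a=a_0$ and write

$$\sigma^2(\omega):=C_0\sqrt\omega\,e^{v/4}(1+4\omega/v)^v,$$

which is the bound in Lemma 3.4 (i) with $\beta=v/4$. The estimator $\widehat f_n$ is defined in three cases.

- If $v\le\ell$, let $\omega:=\omega_n/15$ and $\widehat f_n:=\widehat f[\varphi_\omega,\sigma(\omega),1]$.
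- If $v>\ell$ and $M=\infty$, let $\omega:=(\ell^3/v)^{1/2}/15$ and $\widehat f_n:=\widehat f[\varphi_\omega,n^{3/8},1]$.
- If $v>\ell$ and $M<\infty$, let $k:=\lfloor\ell/(20\Lambda)\rfloor$, $\omega:=k/8$ and $\widehat f_n:=\widehat f[\varphi_{\omega,k},n^{3/8},1]$.

Whenever $\omega<1$, we put $\widehat f_n:=0$ instead.

**Theorem 3.1.** *Let $s>0$, $1\le p<\infty$ and $1<M\le\infty$. For large $n$ and all $v\ge1$,*

$$R_{p,n}(\widehat f_n,s)\lesssim\rho_s.$$

*Proof.* Let $v\le\ell$ and $m\in\{n,n/\ell\}$. Put $q:=m^{1/(v+s+1/2)}$ and $\omega:=\omega_m/15$. For large $n$ we have $\omega\ge1$ and $q\ge e^{1/2}$. Also $4\omega/v\le q/10$. Hence

$$e^{1/4}(1+4\omega/v)\le e^{1/4}(e^{-1/2}+0.1)\,q\le0.91q,$$

and therefore

$$\omega^s\sigma^2(\omega)\lesssim v^{s+1/2}(0.91)^v\,m\lesssim m. \tag{3.2}$$

With $m=n$, Lemmas 3.2–3.4 give $R_{p,n}(\widehat f_n,s)\lesssim\omega^{-s/2}\sim\rho_s$.

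Let $v>\ell$. If $\omega<1$, then $\rho_s\gtrsim1$, and the claim holds because $f(x_0)\lesssim1$. Suppose that $\omega\ge1$, and note that $\omega\le\ell$.

When $M=\infty$, we have $3(v\omega^2)^{1/3}\le\ell/2$. When $M<\infty$, the function $y\ln(2e^2v/y)$ increases on $(0,v]$, so

$$k\ln\frac{2e^2v}k\le\frac{\ell}{20\Lambda}\ln(40e\Lambda e^\Lambda)\le\frac{7\ell}{20}.$$

In both cases Lemma 3.4 gives $EV_1^2\lesssim\ell^2\sqrt n$, which is at most $n^{3/4}$ for large $n$. By Lemma 3.2, the stochastic error is $\lesssim n^{-1/8}\lesssim\ell^{-s/2}\le\rho_s$. By Lemmas 3.3 and 3.4 (iii), the bias is $\lesssim\omega^{-s/2}\sim\rho_s$. □

**Remark 3.1.** Theorems 2.1 and 3.1 together prove (1.2). The bound $\|f\|_\infty\le M$ has no effect on the rate for $v\le\ln n$, but it changes the rate when $v/\ln n\to\infty$ and $\ln v=o(\ln n)$. The condition $\sup f_Y<\infty$ of [7, 8, 16, 22], which excludes even the uniform density $f$, is not needed.

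**Remark 3.2.** We have

$$P\Big\{\max_lY_l\ge x_0/2\Big\}\le\frac{n\ln^v(2/x_0)}{v!},$$

and this tends to zero if $v\ge2\ell/\ln\ell$. In that range there is, with high probability, no observation near $x_0$. A wavelet estimator whose active basis functions are supported in $[x_0/2,\infty)$ then returns zero. Nevertheless, $\widehat f_n$ is consistent for bounded densities as long as $v=n^{o(1)}$.

## 4. Data-driven Estimation

For $v>\ell$, the estimator $\widehat f_n$ does not involve $s$, $L$, $\Omega_{x_0}$ or the value of $M$. It uses only whether $M$ is finite. In that case we put $\widehat f_n^{dd}:=\widehat f_n$.

For $v\le\ell$, let $\mathcal H:=\{0,1,\dots,\lfloor\log_2n\rfloor\}$ and $\lambda:=(2p+1)\ell$. For $j\in\mathcal H$, put

$$\widehat f_{(j)}:=\widehat f[\varphi_{2^j},\sigma(2^j),\lambda],\qquad \tau_j:=4x_0^{-1}\sigma(2^j)\sqrt{\lambda/n}.$$

The level is selected by the following rules:

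(i) $\displaystyle\widehat b_j:=\max_{j'\in\mathcal H,\ j'\ge j}\big[|\widehat f_{(j)}-\widehat f_{(j')}|-\tau_j-\tau_{j'}\big]_+$;

(ii) $\widehat\jmath$ is the smallest minimizer of $\widehat b_j+2\tau_j$ over $\mathcal H$.

Let $\widehat f_n^{dd}$ be the projection of $\widehat f_{(\widehat\jmath)}$ onto $[0,n]$. This procedure depends only on the data and on $x_0$, $v$ and $p$.

**Theorem 4.1.** *Let $1\le p<\infty$ and $1<M\le\infty$. For every $s>0$, large $n$ and all $v\ge1$,*

$$R_{p,n}(\widehat f_n^{dd},s)\lesssim\rho_s^* .$$

*Proof.* By Theorem 3.1, we may assume $v\le\ell$. Lemmas 3.2–3.4 provide an event of probability at least $1-2|\mathcal H|n^{-2p-1}$ on which

$$|\widehat f_{(j)}-f(x_0)|\le b_j+\tau_j\quad\text{for all }j\in\mathcal H,$$

where $b_j:=C2^{-js/2}$. On this event $\widehat b_j\le2b_j$, because $b_j$ decreases. The selection rules imply, for every $j$,

$$|\widehat f_{(\widehat\jmath)}-\widehat f_{(j)}|\le(\widehat b_j+2\tau_j)+(\widehat b_{\widehat\jmath}+2\tau_{\widehat\jmath})\le2\widehat b_j+4\tau_j.$$

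Thus $|\widehat f_{(\widehat\jmath)}-f(x_0)|\le5(b_j+\tau_j)$.

For large $n$, the number $\omega:=\omega_{n/\ell}/15$ lies in $[1,n]$. Choose $j$ with $2^j\le\omega<2^{j+1}$. Since $\sigma$ is increasing, (3.2) with $m=n/\ell$ gives

$$b_j+\tau_j\lesssim\omega^{-s/2}\sim\rho_s^*.$$

For large $n$ we also have $f(x_0)\in[0,n]$, so the projection does not increase the error. Outside the event above the error is at most $n$, and this contributes $O(1/n)\lesssim\rho_s^*$ to the risk. □

**Corollary 4.1.** *Let $v=v_n$ and $0<s<s'$. There is a sequence of estimators with both $R_{p,n}(\widehat f,s)=O(R^*_{p,n}(s))$ and $R_{p,n}(\widehat f,s')=O(R^*_{p,n}(s'))$ if and only if*

$$\liminf_{n\to\infty}\frac{v_n}{\ln\ln n}>0.$$

*In that case $\widehat f_n^{dd}$ attains the minimax rate for every smoothness index.*

*Proof.* The ratio $\rho_s^*/\rho_s=\ell^{s/(2s+2v+1)}$ is bounded exactly under the stated condition. Combine this with (1.2) and Theorems 2.2 and 4.1. □

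**Remark 4.1.** For fixed $v$, Theorem 2.2 shows that the logarithm in [22, Theorem 4.1] cannot be removed over the classes $H^s(\Omega_{x_0},M)$. Corollary 4.1 shows that it disappears once $v\gtrsim\ln\ln n$.

## 5. Exact Constant

The spectrum of a bounded function is the support of its distributional Fourier transform. Define

$$\mathcal K_s:=\sup\{h(0):\ h\text{ is real and bounded},\ [h]_s\le1,\ h\text{ has no spectrum in }(-1,1)\}.$$

Multiples of the cosine show that $\mathcal K_s>0$. Every admissible $h$ satisfies $K_{a_0}*h=0$, so $\mathcal K_s\le b(a_0)<\infty$. For integer $s$, the Bohr–Favard inequality [13] gives

$$\mathcal K_s=\frac4\pi\sum_{i\ge0}\frac{(-1)^{i(s+1)}}{(2i+1)^{s+1}}.$$

For example, $\mathcal K_1=\pi/2$ and $\mathcal K_2=\pi^2/8$.

**Lemma 5.1.** (i) *There are functions $Q$ as in Lemma 2.1 with $Q(0)$ arbitrarily close to $\mathcal K_s$.*

(ii) $\inf_{a\in\mathcal A}b(a)\le\mathcal K_s$.

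*Proof.* (i) Take a nearly extremal $h$. Symmetrize it and convolve it with a narrow even smooth probability density. This preserves the constraints and changes $h(0)$ arbitrarily little, so we may assume that $h$ is even with bounded derivatives of all orders.

Let $\phi$ be a real even Schwartz function with spectrum in $[-1,1]$ and $|\phi|\le\phi(0)=1$. For small $\eta>0$, the product $h(y)\phi(\eta y)$ is a Schwartz function with spectrum in $|\xi|\ge1-\eta$. By Leibniz's rule, its Hölder seminorm is at most $1+O(\eta^\delta)$. A dilation and a normalization, by factors that tend to $1$ as $\eta\to0$, give $Q$.

(ii) Let $\mathcal B_e$ be the set of even functions in $\mathcal B$. Since $K_a$ is even and $\mathcal B=-\mathcal B$,

$$b(a)=\max_{h\in\mathcal B_e}\Big(-\int K_ah\Big).$$

The set $\mathcal B_e$ is convex, and it is compact for locally uniform convergence. The functional $-\int K_ah$ is affine in each variable and continuous in $h$. The minimax theorem [11] therefore provides $h\in\mathcal B_e$ with

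$$\inf_{a\in\mathcal A}b(a)=\inf_{a\in\mathcal A}\Big(-\int K_ah\Big).$$

The left side is non-negative, and $\mathcal A$ is an affine space. So $\int K_ah$ is the same for all $a\in\mathcal A$.

Every smooth even function of $\xi$ is a smooth function of $\xi^2$, and $h$ is even. It follows that the Fourier transform of $h$ annihilates every test function on $(-1,1)$ whose derivatives of orders $0,\dots,N$ vanish at $0$. On $(-1,1)$ it is thus a combination of derivatives of the unit mass at $0$, of orders at most $N$.

Consequently, $K_{a_0}*h$ is a polynomial of degree at most $N$, and $h_1:=h-K_{a_0}*h$ has no spectrum in $(-1,1)$. Moreover, $[h_1]_s\le1$ and $|h_1|\le b(a_0)$. Hence

$$\inf_ab(a)=-\int K_{a_0}h=h_1(0)\le\mathcal K_s.\qquad\square$$

**Theorem 5.1.** *Let $s>0$, $1\le p<\infty$ and $1<M\le\infty$. If $v=v_n\to\infty$ and $v_n=o(\ln n)$, then*

$$\lim_{n\to\infty}v^{\frac s2}n^{\frac s{2s+2v+1}}R^*_{p,n}(s)=\mathcal K_sL\big(e\,x_0^2\ln(1/x_0)\big)^{\frac s2}.$$

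*Proof.* With $\nu_n:=\nu(\omega_n)$, the claim is that $\nu_n^sR^*_{p,n}(s)\to\mathcal K_sL$.

For the lower bound, fix $\theta>1$ and apply Lemma 2.1 with $\omega=\theta\omega_n$ and $\epsilon=\pm1$. Then $n\chi^2(P_{\pm1},P_0)\lesssim\theta^{-v}\to0$, and so $\|P_1^n-P_{-1}^n\|_1\to0$. Proposition 2.1 gives

$$\liminf_n\nu_n^sR^*_{p,n}(s)\ge\theta^{-s/2}LQ(0).$$

Let $\theta\downarrow1$ and use Lemma 5.1 (i).

For the upper bound, fix $a\in\mathcal A$ and $0<\theta<1$. Put $\omega:=\theta\omega_n$ and $q:=n^{1/(v+s+1/2)}$, and note that $q\to\infty$. Lemma 3.4 (i) with $\beta=v$ bounds the second moment by $\bar\sigma^2:=C_0\sqrt\omega\,(e+\theta q)^v$. Furthermore,

$$\frac{\omega^s\bar\sigma^2}{n}\lesssim v^{s+1/2}\Big(\theta+\frac eq\Big)^v\to0. \tag{5.1}$$

We must still remove the terms $c_i(\omega)f^{(i)}(x_0)$ in Lemma 3.3. Fix a small $\eta>0$. Theorem 3.1, applied at the points $x_0+l\eta\in\Omega_{x_0}$ for $0\le l\le N$, gives estimators of $f$ at these points whose maximal risks tend to zero. Let $\widehat d_i$ be the $i$-th derivative at $x_0$ of the polynomial of degree at most $N$ that interpolates them. Interpolation reproduces the Taylor polynomial of $f$, and the remainder is $O(\eta^s)$ at the nodes. Hence, uniformly in $f$,

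$$\big[E|\widehat d_i-f^{(i)}(x_0)|^p\big]^{1/p}\le C\eta^\delta+o(1),\qquad 0\le i\le N,$$

with $C$ independent of $\eta$. Consider the estimator

$$\widetilde f_n:=\widehat f[\varphi_\omega,\bar\sigma,1]-\sum_{i=0}^Nc_i(\omega)\widehat d_i.$$

Lemmas 3.2 and 3.3, (5.1) and $c_i(\omega)=O(\omega^{-s/2})$ yield

$$\limsup_n\nu_n^sR_{p,n}(\widetilde f_n,s)\le\theta^{-s/2}\big(Lb(a)+C_a\eta^\delta\big).$$

Let $\eta\downarrow0$ and $\theta\uparrow1$, and then take the infimum over $a$. Lemma 5.1 (ii) completes the proof. □

**Remark 5.1.** The limit depends on neither $p$ nor $M$. The estimators used to attain it depend on $s$, and no claim is made about the exact constant under adaptation. The end points $x_0=0$ and $x_0=1$ are not covered by this paper.
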